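# Unavoidable Depletion in Harvested Food Chains and an Inverse Optimal Feedback That Attains the Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the predator–prey benchmark, Krstic has designed inverse optimal positive harvesting laws whose control Lyapunov function (CLF) keeps the prey away from extinction. We determine how much protection is possible in the $n$-species version of the benchmark: a Lotka–Volterra chain with arbitrary time constants $\tau_i$, no natural mortality or self-limitation, and harvesting of the top predator only. As $\varepsilon\to0$, there are initial states in $[\varepsilon,1/\varepsilon]^n$ from which every nonnegative control lets species $i$ fall to $\varepsilon^{\kappa_i+o(1)}$, where $\kappa_i=1+2(\tau_{i+2}+\tau_{i+4}+\cdots)/\tau_i$. A single explicit, smooth, positive, globally stabilizing feedback guarantees these floors for all species at once. We also find the best exponent of each species along every direction in logarithmic coordinates outside finitely many hyperplanes, and the same feedback attains it. For every contractor function, a non-explicit modification of the feedback keeps all these exponents and is inverse optimal with a positive definite state cost.

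## 1. Introduction

In this paper we determine, on a logarithmic scale, the least transient depletion with which positive harvesting can stabilize the food chain

$$\tau_i\dot x_i=(x_{i-1}-x_{i+1})\,x_i,\quad i=1,\dots,n,\qquad x_0:=1,\quad x_{n+1}:=U. \tag{1}$$

Here $n\ge2$, $\tau_i>0$, $x\in(0,\infty)^n$, and the target equilibrium is $x=\mathbf 1$, $U=1$. A control is *admissible* if it is nonnegative and locally integrable. Since $\frac{d}{dt}\sum\tau_ix_i=x_1-x_nU\le x_1$, admissible controls give positive solutions for all $t\ge0$. We study the *floors*

$$\underline x_i=\min\Big\{1,\ \inf_{t\ge0}x_i(t)\Big\}. \tag{2}$$

**The two-species design and its barrier.** For $n=2$ and $\tau_1=\tau_2=1$, system (1) is the benchmark of Krstic [8, 9]. With $\Omega(S)=S-1-\ln S$, his CLF is

$$\Omega(1/x_1)+\Omega(x_2/x_1). \tag{3}$$

In [9] it becomes the value function for the feedbacks $U=x_2\Sigma(x_2/x_1)$, where the "expander" $\Sigma$ is the inverse of a "contractor" $\Theta$.

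The reciprocal argument in (3) is a barrier against prey extinction. From $[\varepsilon,1/\varepsilon]^2$ it guarantees $\underline x_1\ge c\,\varepsilon^2$. By comparison, the classical Volterra function $H=\sum\tau_i\Omega(x_i)$ guarantees only $\underline x_i\ge e^{-C/\varepsilon}$. Simulations in [9] show the expander lessening the dip in the prey, and food chains are proposed there as a generalization. We ask how far this protection can be pushed, by any controller, in a chain of any length.

**Literature relevant to our question.** Persistence theory for food chains [6, 15] decides which species survive in the long run. It does not quantify transients, during which deterministic models can predict absurdly small populations, Mollison's "atto-foxes" [13]. Work related to [9] treats cost-parametrized universal formulas [10] and backstepping for competition networks [1]. Our obstruction is akin to the peaking phenomenon [14], although here no convergence rate is demanded of the controller. We know of no earlier determination of optimal depletion exponents for harvested chains.

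Several ideas are borrowed. Passing to Lipschitz limit paths is the fluid-limit method of queueing theory [2]. Logarithmic limits are familiar in population models [4] and in the ultradiscretization of the Volterra lattice [7]. For equal time constants, the middle line of our rule (5) is the logarithmic form of the Dasgupta–Ma decimation for spin chains [3]. Making a conserved function into a strict CLF by a relatively small correction follows [5, 12], and rests on the damping control of [11]. The contractor–expander optimality calculation is from [9].

**Results and contributions.** Put $T_i=\tau_i+\tau_{i+2}+\cdots$, with indices up to $n$, and $T_{n+1}=T_{n+2}=0$. Define

$$\boxed{\ \kappa_i=1+\frac{2T_{i+2}}{\tau_i}\ } \tag{4}$$

1. *A bound on every controller.* From some state in $[\varepsilon,1/\varepsilon]^n$, no admissible control keeps species $i$ above $\varepsilon^{\kappa_i+o(1)}$. Along each generic direction in logarithmic coordinates, a rule of at most $n$ steps gives the forced exponent (Theorem 1).
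2. *One feedback that meets the bounds.* An explicit gain-scheduled feedback attains both the worst-case and the direction-by-direction exponents, for all species simultaneously (Theorem 2).
3. *Inverse optimality at no loss in the exponents.* For each contractor, the bounds are also attained by a smooth inverse optimal stabilizer (Theorem 3).
4. *Limits on extending the two-species design.* A CLF that is a positive combination of Volterra functions of monomials, and retains the term $\Omega(1/x_1)$, needs degree at least $\kappa_1$ (Corollary 1). Power-law floors also require harvesting rates of nearly $1/\varepsilon$ (Proposition 1).

**Organization.** Section 2 gives a three-species example and the general rule. Section 3 introduces limit paths. Sections 4, 5 and 6 prove the obstruction, its sharpness, and inverse optimality. Section 7 interprets the results biologically. Two technical lemmas are proved in the appendices.

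## 2. Food-Chain Benchmark: Three Species and the "Decimation" Rule

**Example 1.** Take $n=3$, $\tau_i=1$, $x(0)=(\varepsilon,1/\varepsilon,\varepsilon)$ with $\varepsilon$ small, and any admissible $U$. Let $P=\int_0^tx_2\,dt$. Then $x_3\le\varepsilon e^P$ and $dx_2/dP=x_1-x_3\ge-\varepsilon e^P$. Hence $x_2\ge1/(2\varepsilon)$ until $e^P=1/(2\varepsilon^2)$, which happens at a time $t\le4\varepsilon\ln(1/\varepsilon)$. At that time

$$x_1=\varepsilon e^{t-P}=(2+o(1))\,\varepsilon^3 .$$

Harvesting cannot help, because it can only delay the recovery of $x_3$. △

To iterate this mechanism, we record populations by their exponents, $x_j\approx e^{\Lambda v_j}$, where $\Lambda=\ln(1/\varepsilon)$.

A *list* $v=(v_1,\dots,v_p)$ has *level* $h=\max\{0,v_1,\dots,v_p\}$. It is *simple* if exactly one of these $p+1$ numbers equals $h$. The *lead* $k$ of a simple list is the index with $v_k=h$ if $h>0$, and is $k=1$ if $h=0$.

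If $k=p$, let $Rv=(v_1,\dots,v_{p-1})$. If $k<p$, let $Rv$ be the list of length $p-2$ with entries

$$(Rv)_j=\begin{cases}v_j,& j\le k-2,\\[2pt] v_j-\dfrac{\tau_{j+2}}{\tau_j}\,(h-v_{j+2}),& j=k-1,\\[8pt] h-\dfrac{\tau_{j+2}}{\tau_j}\,(h-v_{j+2}),& k\le j\le p-2.\end{cases} \tag{5}$$

Call $\zeta\in\mathbb R^n$ *generic* if all nonempty lists among $\zeta,R\zeta,R^2\zeta,\dots$ are simple. Each branch of $R$ is a surjective linear map, so the nongeneric vectors lie in finitely many hyperplanes. For generic $\zeta$, set

$$\boxed{\ F_i(\zeta)=\min\{0,\ \zeta_i,\ (R\zeta)_i,\ (R^2\zeta)_i,\dots\}\ } \tag{6}$$

where entries that do not exist are omitted.

**Example 2.** For $n=2$, $F_i(\zeta)=\min\{0,\zeta_i\}$. For $n=5$, $\tau_i=1$ and $0<\beta<1$, the rule gives

$$(-1,\beta,-1,1,-1)\mapsto(-1,\beta,-3)\mapsto(-4-\beta),$$

so $F=(-4-\beta,\,0,\,-3,\,0,\,-1)$. △

## 3. Limit Paths on the Logarithmic Scale

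We write $\|\cdot\|$ for the maximum norm and $c,C$ for positive constants. Limits are taken along sequences of solutions and numbers $\Lambda\to\infty$. The sequence index is suppressed.

Fix $N\in\{2,\dots,n+1\}$ and let $N'=\min\{N,n\}$. Suppose $\Lambda^{-1}\ln x_j(0)$ converges for $1\le j\le N'$. Introduce the clock

$$w=x_0+\dots+x_N,\qquad s=\int_0^tw\,dt,\qquad \sigma=s/\Lambda .$$

Along a subsequence, the shares $x_j/w$, as functions of $\sigma$, converge weak-* in $L^\infty(0,\infty)$ to functions $y_j\ge0$ with $y_0+\dots+y_N=1$. Put $y_{N+1}=0$ and $z_0\equiv0$. With a prime denoting $d/d\sigma$, define

$$\tau_jz_j'=y_{j-1}-y_{j+1},\qquad z_j(0)=\lim\Lambda^{-1}\ln x_j(0),\qquad 1\le j\le N'. \tag{7}$$

We call $(z,y)$ a *limit path of order $N$*.

Integrating (1) shows that $\Lambda^{-1}\ln x_j\to z_j$ locally uniformly for $j<N$. For $j=N\le n$ we have dropped a loss term, so $\Lambda^{-1}\ln x_N\le z_N+o(1)$ locally uniformly. Since $x_j/w\le x_j/x_k$,

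$$y_j=0\ \text{ a.e. on }\{z_j<z_k\},\qquad 0\le j\le N',\quad 0\le k<N. \tag{8}$$

The next lemma, proved in Appendix A, derives (5) from the dynamics.

**Lemma 1 (Passage of a pulse).** *Let $p\le N'$, and suppose $v=(z_1,\dots,z_p)(\sigma_0)$ is simple, with level $h$ and lead $k<p$. Let $\sigma_1\in(\sigma_0,\infty]$ be the first later time at which $z_p\ge\max\{z_0,\dots,z_{p-1}\}$. Assume*

$$y_0+\dots+y_p=1\quad\text{a.e. on }[\sigma_0,\sigma_1). \tag{9}$$

*Then $\sigma_1<\infty$ and $(z_1,\dots,z_p)(\sigma_1)=(Rv,h,h)$. Moreover, $z_j\ge\min\{z_j(\sigma_0),z_j(\sigma_1)\}$ on $[\sigma_0,\sigma_1]$ for $j\le p$.*

## 4. Depletion That No Harvesting Can Prevent

**Theorem 1 (Forced depletion).** *Consider (1) and fix $i\in\{1,\dots,n\}$.*

*(i) If $\Lambda^{-1}\ln x(0)\to\zeta$ with $\zeta$ generic, then, for any sequence of admissible controls,*

$$\limsup\Lambda^{-1}\ln\underline x_i\le F_i(\zeta).$$

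*(ii) For each $\delta>0$ and all sufficiently small $\varepsilon$, there is an initial state in $[\varepsilon,1/\varepsilon]^n$ from which every admissible control gives $\underline x_i\le\varepsilon^{\kappa_i-\delta}$.*

*Proof.* (i) Start from any subsequence. We show that each list $v$ among $\zeta,R\zeta,\dots$ is *visited*. This means that, along a further subsequence, there are times at which $\Lambda^{-1}\ln x_j\to v_j$ for all $j$ up to the length $p$ of $v$.

The list $\zeta$ is visited at time zero. Suppose $v$ is visited. If its lead is $p$, then $Rv$ is visited at the same times. Otherwise, restart the solutions at those times and take a limit path of order $N=p$. Condition (9) holds automatically. Since $z_1,\dots,z_{p-2}$ are true limits, Lemma 1 shows that $Rv$ is visited. Now (2) and (6) give the claim.

(ii) Choose a generic $\zeta\in(-1,1)^n$ whose entries $\zeta_{i+1}<\zeta_{i+3}<\cdots$ are close to $1$ and whose other entries are close to $-1$. If $n-i$ is odd, the first step of $R$ deletes $\zeta_n$. Every remaining step, until the length is $i$, has lead $p-1$ and subtracts $\tau_p(v_{p-1}-v_p)$ from $\tau_{p-2}v_{p-2}$. Therefore

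$$\tau_iF_i(\zeta)\le\tau_i\zeta_i-\sum_{j=i+2,\,i+4,\dots}\tau_j(\zeta_{j-1}-\zeta_j).$$

The right side can be made arbitrarily close to $-\tau_i\kappa_i$. Apply (i) with $x_j(0)=\varepsilon^{-\zeta_j}$. The bound is uniform over controls because (i) holds for every sequence of them. □

**Corollary 1 (Degree of extensions of the CLF (3)).** *Let $V=\sum_ka_k\Omega(x^{\alpha_k})$ be a finite sum with $a_k>0$ and $\alpha_k\in\mathbb R^n$, in which one of the monomials is $1/x_i$. Suppose that from every initial state some admissible control keeps $V(x(t))\le V(x(0))$ for all $t\ge0$. Then $d:=\max_k\sum_j|\alpha_{kj}|\ge\kappa_i$.*

*Proof.* On $[\varepsilon,1/\varepsilon]^n$ we have $V\le C\varepsilon^{-d}$. The given controls therefore keep $x_i\ge c\,\varepsilon^d$. Compare with Theorem 1(ii). □

For equal time constants, $\kappa_1=2\lceil n/2\rceil-1$. For $\tau_j=2^j$ it grows exponentially with $n$, and equals $9$ for three species and $41$ for five.

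## 5. A Gain-Scheduled Feedback That Attains the Bound

The design idea is to drain the abundant species $j,\dots,n$ at the top of the chain together, while keeping species $j$ a small fraction of them. It then does little harm to its prey $j-1$. Substituting populations proportional to $1/t$ into (1) suggests the ratios $U/x_n=\gamma_j$ below. Define

$$m=x_0+\dots+x_n,\qquad \lambda(x)=\Big(1+\sum_{j=1}^n(\ln x_j)^2\Big)^{1/4},$$

$$\gamma_j=\big(T_j/T_{j+1}\big)^{(-1)^{n-j}}\quad(1\le j<n),\qquad \gamma_n=\lambda(x). \tag{10}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The scheduled gain is $G=G_n$, where

$$G_1=\gamma_1,\qquad G_{j+1}=\chi_jG_j+(1-\chi_j)\gamma_{j+1},\qquad \chi_j=\chi\Big(\frac{\ln(m/x_j)}{\lambda(x)}\Big). \tag{11}$$

With $\gamma_*=\min\{1,\gamma_1,\dots,\gamma_{n-1}\}$, we have $\gamma_*\le G\le C\lambda$. For $\xi>0$, set

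$$\boxed{\ K(x,\xi)=\xi\Big[\chi(\gamma_*\xi/2)+\big(1-\chi(\gamma_*\xi/2)\big)G(x)\Big]\ } \tag{12}$$

This function is smooth and positive, and

$$K=\xi\ \text{ for }\xi\le2/\gamma_*,\qquad K\ge2\ \text{ for }\xi\ge2/\gamma_*,\qquad K=G\xi\ \text{ for }\xi\ge4/\gamma_* . \tag{13}$$

The explicit feedback is $U=K(x,x_n)$. For use in Section 6, we allow a perturbation of the second argument.

**Theorem 2 (Optimal floors).** *Let $\hat x:(0,\infty)^n\to(0,\infty)$ be smooth, with $\hat x(x)/x_n\to1$ as $\|\ln x\|\to\infty$. Under $U=K(x,\hat x(x))$, the solutions of (1) exist for all $t\ge0$, and the following hold for every $i$.*

*(i) If $\Lambda^{-1}\ln x(0)\to\zeta$ with $\zeta$ generic, then $\Lambda^{-1}\ln\underline x_i\to F_i(\zeta)$.*

*(ii) For each $\delta>0$ and all sufficiently small $\varepsilon$, every initial state in $[\varepsilon,1/\varepsilon]^n$ gives $\underline x_i\ge\varepsilon^{\kappa_i+\delta}$.*

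*For $\hat x=x_n$, the equilibrium $\mathbf 1$ is globally asymptotically stable.*

In the rest of this section, limit paths have order $n+1$ and come from closed-loop solutions. These solutions exist for all clock times $s$, because $|d\ln x_j/ds|\le1/\tau_j$.

Let $\ell=\max\{z_0,\dots,z_n\}$. At almost every time, all maximal $z_j$ have derivative $\ell'$. The lowest maximal index has $j=0$ or $y_{j-1}=0$, so (7) gives $\ell'\le0$.

For $0\le i\le n$, put $u_i=y_{n+1}$ if $n-i$ is even and $u_i=y_n$ if $n-i$ is odd. Summing (7) over alternate indices gives

$$\sum_{j=i,\,i+2,\dots}\tau_jz_j'=y_{i-1}-u_i,\qquad 1\le i\le n. \tag{14}$$

The gain schedule enters the analysis of the floors only through the next lemma, proved in Appendix B.

**Lemma 2 (Harvesting efficiency).** *For $0\le i\le n$, we have $u_i\le-T_{i+2}\,\ell'$ a.e. on $\{z_i<\ell\}$.*

It first allows us to recover the infinite-horizon floors from a finite piece of the limit path.

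**Lemma 3 (Finite horizon).** *Each limit path first reaches $z=0$ at a time $\sigma_*\le C\|z(0)\|$. All closed-loop solutions exist for all $t\ge0$ and satisfy*

$$\sup_{t\ge0}\|\ln x(t)\|\le C\big(1+\|\ln x(0)\|\big). \tag{15}$$

*Along the sequence defining a limit path, $\Lambda^{-1}\ln\underline x_i\to\min_{[0,\sigma_*]}z_i$.*

*Proof.* At a time when $z\ne0$, let $i\in\{0,\dots,n\}$ be the largest nonmaximal index. Lemma 2 bounds $u_i$. If $i<n$, then (8) and (14) give $u_{i+1}=-T_{i+1}\ell'$. If $i=n$, then $y_n=0$. Hence $y_n+y_{n+1}\le-C\ell'$ a.e. on $\{z\neq0\}$.

For finite $\sigma\le\sigma_*$, put $P_j=\int_0^\sigma y_j$. Then $P_n+P_{n+1}\le C\|z(0)\|$. Since $z_j(\sigma)\le\ell(0)$, equation (7) gives

$$P_{j-1}\le P_{j+1}+2\tau_j\|z(0)\|.$$

Thus $\sigma=\sum_jP_j\le C\|z(0)\|$, which proves the first assertion.

Consequently, for all large $\Lambda$, every solution with $\|\ln x(0)\|=\Lambda$ enters $\{\|\ln x\|\le\Lambda/2\}$ within clock time $s\le C\Lambda$. Otherwise a sequence of exceptions would give a limit path contradicting the first assertion. Each excursion outside $\{\|\ln x\|\le\Lambda\}$ therefore lasts at most $C\Lambda$ in the clock $s$. The speed in this clock is bounded, so (15) and forward completeness follow.

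Finally, $\|\ln x\|=o(\Lambda)$ at $\sigma=\sigma_*$. By (15), this remains true at all later times. Uniform convergence on $[0,\sigma_*]$ gives the last assertion. □

*Proof of Theorem 2.* By Lemma 3 and passage to subsequences, it suffices to prove the corresponding statements for limit paths. Define the barriers

$$B_i=\tau_iz_i-\sum_{j=i+2,\,i+4,\dots}\tau_j(\ell-z_j)\ \le\ \tau_iz_i .$$

By (14) and Lemma 2,

$$B_i'=y_{i-1}-u_i-T_{i+2}\ell'\ \ge\ y_{i-1}\ \ge0\quad\text{a.e. on }\{z_i<\ell\}. \tag{16}$$

*Proof of (ii).* Here $\|z(0)\|\le1$, so $0\le\ell\le1$. We show by downward induction on $i$ that $B_i\ge-\tau_i-2T_{i+2}=-\tau_i\kappa_i$.

This holds at $\sigma=0$. By (16), it remains to check it at times when $z_i=\ell$. At such times, $B_i\ge0$ if $i\ge n-1$. For $i\le n-2$,

$$B_i=\tau_i\ell-\tau_{i+2}\ell+B_{i+2}\ge-\tau_{i+2}-(\tau_{i+2}+2T_{i+4})=-2T_{i+2}.$$

Hence $z_i\ge-\kappa_i$ at all times.

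*Proof of (i).* Say that the path is *in state $v$*, for a list $v$ of length $p$, if $(z_1,\dots,z_p)=v$ and $z_j=\ell$ for $p<j\le n$. Initially it is in state $\zeta$. Suppose it is in state $v$ at a time not exceeding $\sigma_*$.

First, the equalities $z_j=\ell$ for $j>p$ persist. Indeed, if they persist for $j+2,j+4,\dots$, then $B_j=\tau_jz_j$. By (16) and $\ell'\le0$, the function $\ell-z_j$ is nonincreasing wherever it is positive, so it stays zero. In particular, once the list is empty, no coordinate becomes negative again.

Now let $v$ be nonempty and simple, with level $h$ and lead $k$. We have $B_p=\tau_pz_p$, so (7) and (16) give

$$y_{p+1}=0\quad\text{a.e. on }\{z_p<\ell\}. \tag{17}$$

As long as $\ell>\max\{z_0,\dots,z_p\}$, relations (8) and (17) freeze $z_1,\dots,z_p$. Hence at some time $\sigma_0\le\sigma_*$ the path is in state $v$ with $\ell=h$. There are three cases.

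- If $k=p$ and $h>0$, the path is already in state $Rv$.
- If $k=p$ and $h=0$, then $p=1$. By (17), $z_1$ is nondecreasing until it reaches $0$, and the list is then empty.
- If $k<p$, take $\sigma_1$ as in Lemma 1. On $[\sigma_0,\sigma_1)$, the highest maximal index $j$ among $0,\dots,p$ satisfies $j<p$, so $y_{j+1}=0$ and $z_j'\ge0$ a.e. Thus $\max\{z_0,\dots,z_p\}$ is nondecreasing. It is bounded by the nonincreasing $\ell$, so both equal $h$. Then (7) gives $y_{j+1}=y_{j-1}$ for $p<j\le n$, while $y_p=y_{p+1}=0$ by (8) and (17). This proves (9). By Lemma 1 the path reaches state $Rv$ at $\sigma_1$. Also $\sigma_1\le\sigma_*$, because $z\ne0$ on $[\sigma_0,\sigma_1)$.

In each case $z_i\ge\min\{0,v_i,(Rv)_i\}$ during the transition, with missing entries omitted. Therefore $\min_{[0,\sigma_*]}z_i=F_i(\zeta)$.

*Stability.* The function $H=\sum\tau_i\Omega(x_i)$ is positive definite and proper, and

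$$\dot H=-(x_n-1)(U-1). \tag{18}$$

For $\hat x=x_n$, (13) shows that $\dot H\le0$, with equality only when $x_n=U=1$. If $x_n\equiv U\equiv1$, then (1) gives successively $x_{n-1}\equiv1,\dots,x_1\equiv1$. LaSalle's principle completes the proof. □

## 6. Inverse Optimal Redesign for Every Contractor

As in [9, Lemma 1], a *contractor* is a $C^1$ bijection $\Theta$ of $(0,\infty)$ with $\Theta'>0$, $\Theta(1)=1$, $\Theta'(1)<1$, and $(\Theta(\xi)-\xi)(\xi-1)<0$ for $\xi\ne1$. That lemma supplies a continuous penalty $\Psi\ge0$ that vanishes only at $1$, is $C^1$ and strictly convex on each side of $1$, and satisfies

$$\Psi(\xi)=\big(\xi-\Theta(\xi)\big)\Psi'(\xi),\qquad\xi\ne1. \tag{19}$$

In particular, $\Psi'(\xi)$ has the sign of $\xi-1$, and $\Psi$ is convex on $(0,\infty)$.

**Theorem 3 (Inverse optimal stabilizer with optimal floors).** *For every contractor $\Theta$, system (1) has a smooth, positive, globally asymptotically stabilizing feedback $U^*$ that satisfies (i) and (ii) of Theorem 2 and minimizes*

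$$J(U)=\int_0^\infty\big[q(x)+r(x)\Psi(U)\big]\,dt$$

*over all positive admissible controls for which $x(t)\to\mathbf 1$. Here $q$ is continuous, $q(\mathbf 1)=0$, $q(x)\ge\frac12|x-\mathbf 1|^2$, and $0<r(x)<\infty$. The value function is a smooth, proper, strict CLF. For the Volterra penalty $\Psi=\Omega$, the weight $r$ is smooth.*

*Proof.* Write (1) as $\dot x=f(x)+g(x)U$, and let $a(x)=|x-\mathbf 1|^2$.

By (18) and LaSalle's principle, $U=x_n$ is globally asymptotically stabilizing. The same argument with the quadratic part of $H$ shows that the closed-loop linearization is Hurwitz. Hence $W=\int_0^\infty a(x(t))\,dt$, evaluated along this closed loop, is a smooth nonnegative function of the initial state. With $b=L_gW$,

$$L_fW+b\,x_n=-a .$$

Since $\nabla W(\mathbf 1)=0$, the ratio $b^2/a$ is bounded on each sublevel set of $H$, with $\mathbf 1$ removed.

By (13) and $\Theta'>0$, there is a positive nonincreasing function $\nu$ such that

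$$(\xi-1)\big(\Theta(K(x,\xi))-1\big)\ge\nu(H(x))\,(\xi-1)^2\quad\text{whenever }|\xi-x_n|\le x_n/2 .$$

The sublevel sets of $H$ are compact. We can therefore choose a smooth function $\rho\ge1$ so large that

$$\rho(H)\ge\frac{(2+H)\,|b|}{x_n},\qquad \rho(H)\ge\frac{b^2}{2\nu(H)\,a}\qquad(x\ne\mathbf 1). \tag{20}$$

Define

$$V=W+\int_0^H\rho(\eta)\,d\eta,\qquad \hat x=x_n-\frac{b}{\rho(H)},\qquad \boxed{\ U^*=K(x,\hat x)\ }$$

By (20), $|\hat x/x_n-1|\le1/(2+H)$, so Theorem 2 applies to $U^*$.

Let $U_0=\Theta(U^*)$, so that $U^*=\Sigma(U_0)$ with the expander $\Sigma=\Theta^{-1}$. By (18),

$$L_gV=\rho\,(1-\hat x),\qquad L_{f+g}V=-a-b\,(x_n-1).$$

Consequently,

$$\begin{aligned}q:=-L_fV-L_gV\,U_0&=a+\frac{b^2}{\rho}+b(\hat x-1)+\rho(\hat x-1)(U_0-1)\\&\ge a-\frac{b^2}{4\nu\rho}\ \ge\ \frac a2 .\end{aligned}$$

Set $r=\rho\,(\hat x-1)/\Psi'(U^*)$ where $\hat x\ne1$, and $r=\rho$ where $\hat x=1$. By (13), $r>0$. If $\Psi=\Omega$, then $r=\rho\hat x$ near $\{\hat x=1\}$, so $r$ is smooth.

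Where $\hat x\neq1$, identity (19) gives

$$q+r\Psi(U)+\dot V=r\big[\Psi(U)-\Psi(U^*)-\Psi'(U^*)(U-U^*)\big].$$

Where $\hat x=1$, we have $U^*=1$ and the left side equals $r\Psi(U)$. In both cases it is nonnegative and vanishes at $U=U^*$.

Under $U^*$ we obtain $\dot V\le-a/2$. Since $V\ge H$ and $V(\mathbf 1)=0$, global asymptotic stability follows. Integration gives $J(U)\ge V(x(0))=J(U^*)$ whenever $x(t)\to\mathbf 1$. □

## 7. Biological Interpretation of the Exponents

**Scarcity travels down the chain.** An outbreak of species $j+1$ ends only when its predator $j+2$ has recovered. Meanwhile the prey $j$ is eaten. Rule (5) says that the logarithmic deficit of species $j+2$ is passed to species $j$, multiplied by $\tau_{j+2}/\tau_j$. Slow predators above fast prey are thus the dangerous configuration.

The top two species have no species two levels above them, so $\kappa_{n-1}=\kappa_n=1$. This is why the two-species benchmark does not show the obstruction.

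**The price in harvesting rate.** From $[\varepsilon,1/\varepsilon]^n$, the feedback of Theorem 2 uses rates $U\le C\lambda x_n\le\varepsilon^{-1-o(1)}$, by $\ell\le1$ and Lemma 3. No smaller power suffices for any power-law floor.

**Proposition 1 (Capped harvesting).** *Let $0\le\beta<1$, $0<\varepsilon<1$, $0\le U\le\varepsilon^{-\beta}$, and $x(0)=(1,\dots,1,1/\varepsilon)$. Then $\underline x_{n-1}\le C\exp(-c\,\varepsilon^{\beta-1})$.*

*Proof.* The derivative of $\sum_{j=1}^{n-1}\tau_jx_j$ is at most $x_1$, so $x_{n-2}\le C$ on $[0,1]$. On $[0,\varepsilon^\beta]$ we have $x_n\ge e^{-1/\tau_n}/\varepsilon$. Integrate $\tau_{n-1}\frac{d}{dt}\ln x_{n-1}=x_{n-2}-x_n$ over this interval. □

## 8. Conclusions

For the chain (1), Theorems 1 and 2 identify the best depletion exponents, both in the worst case and along every generic direction. At this scale there is no trade-off between protecting different species. By Theorem 3, there is also none between protection and contractor–expander inverse optimality. With two species, a floor of $\varepsilon^{1+o(1)}$ is achievable from $[\varepsilon,1/\varepsilon]^2$. With three or more, the worst-case floor of the basal species is necessarily a higher power of $\varepsilon$.

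The results concern exponents, and we give no rate for the $o(1)$ terms. The inverse optimal feedback uses a converse Lyapunov function and is not in closed form. The exact exponents along nongeneric directions, and for chains with natural mortality or self-limitation, are not determined here.

## Appendix A. Proof of Lemma 1

On $[\sigma_0,\sigma_1)$ we have $y_{p+1}=0$. By (8), only indices that are maximal among $0,\dots,p$ can have a positive share.

Call *phase $j$* an interval on which $y_j=1$ a.e., $z_j=h$, and $z_{j+1}$ rises from $v_{j+1}$ to $h$. By (7), it lasts $\tau_{j+1}(h-v_{j+1})$. If $j\ge2$, it lowers $z_{j-1}$ by

$$\frac{\tau_{j+1}}{\tau_{j-1}}(h-v_{j+1}). \tag{A.1}$$

The other coordinates do not move. We claim that the path runs through phases $k,\dots,p-1$, preceded by phase $0$ if $h=0$.

*The first phase.* Initially the maximal index is unique: it is $k$ if $h>0$, and $0$ if $h=0$. It has the whole share until the next coordinate reaches $h$.

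*Phase 1 when $h=0$.* After phase $0$, and as long as $z_2,\dots,z_p<0$, we have $y_0+y_1=1$ and $\tau_1z_1'=y_0$. Since $y_0=0$ a.e. on $\{z_1>0\}$, the coordinate $z_1$ stays at $0$. Hence $y_0=0$ and $y_1=1$, which is phase $1$.

We also need that $y_0$ remains zero after this phase, as long as $z_p$ has remained negative. Along the original solutions,

$$\frac{d}{dt}\sum_{j=1}^{p-1}\tau_jx_j=x_1-x_{p-1}x_p .$$

Integrate from $\sigma_0$ to any such time $\sigma$. Phase $1$ contributes $(\tau_2|v_2|+o(1))\Lambda$ to $\int x_1\,dt$. Since $x_p\to0$ uniformly on $[\sigma_0,\sigma]$,

$$\int x_{p-1}x_p\,dt\le\Lambda(\sigma-\sigma_0)\sup x_p=o(\Lambda).$$

Thus $w\to\infty$ at time $\sigma$, and $y_0=0$ a.e. at these times.

*Later phases.* Suppose phase $j-1$ has just ended, where $2\le j\le p-1$. Among $1,\dots,p$, exactly $j-1$ and $j$ are maximal. Also $y_0=0$ for a further interval, by (8) if $h>0$ and by the preceding paragraph if $h=0$. For a short time, therefore, $y_{j-1}+y_j=1$ and

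$$(z_j-z_{j-1})'=\frac{y_{j-1}}{\tau_j}+\frac{y_j}{\tau_{j-1}}>0 .$$

So $z_{j-1}<z_j$ immediately, and $y_j=1$. From then on $j$ is the only maximal index among $1,\dots,p$, and $y_0=0$, until $z_{j+1}$ reaches $h$. This is phase $j$.

Phase $p-1$ ends at $\sigma_1$. The decrements (A.1) give exactly (5), with $z_{p-1}=z_p=h$. Each coordinate is first nondecreasing and then nonincreasing, which proves the last assertion. □

## Appendix B. Proof of Lemma 2

Let $X_i=U$ if $n-i$ is even and $X_i=x_n$ otherwise, so that $u_i$ is the weak-* limit of $X_i/w$. The quantity

$$E=\int_0^tX_i\,dt+T_{i+2}\ln m$$

is uniformly Lipschitz in the clock $s$. Let $I$ be a compact interval contained in $\{z_i<\ell\}$. The increment of $E/\Lambda$ over $I$ converges to $\int_I(u_i+T_{i+2}\ell')\,d\sigma$. It suffices to show that this limit is nonpositive for every such $I$.

*Reduction to short windows.* On $I$ we have $\ln(m/x_i)\ge c\Lambda$. Since $z\ne0$ there, also $c\sqrt\Lambda\le\lambda\le C\sqrt\Lambda$.

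Divide the $s$-interval $\Lambda I$ into consecutive windows, each of length $\lambda_0$ equal to the value of $\lambda$ at its left end. The remainder has length $O(\sqrt\Lambda)$. It is enough to prove that the increment of $E$ over a window is at most $o(1)\lambda_0$, uniformly over the windows.

Suppose instead that, along a sequence of windows, it is at least $\delta\lambda_0$ for some $\delta>0$. Rescale these windows to $[0,1]$. The function $\lambda^2$ is Lipschitz in $\ln x$, so it changes by $O(\lambda_0)$ in a window. Hence $\lambda/\lambda_0\to1$ uniformly. Along a subsequence:

- the shares converge weak-* to functions $\bar y_j$, which define $\bar u_j$ as before;
- the increment of $\lambda_0^{-1}\ln m$ converges uniformly to a Lipschitz function $\bar\ell$;
- for $0\le j\le n$, the function $\lambda_0^{-1}\ln(m/x_j)$ converges uniformly to $d_j\ge0$, which is either Lipschitz or identically $+\infty$.

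We have $d_i\equiv\infty$, $\min_jd_j=0$, and $\bar y_j=0$ a.e. on $\{d_j>0\}$. Almost everywhere on $\{d_j=0\}$ we have $d_j'=0$, and therefore

$$\tau_j\bar\ell'=\bar y_{j-1}-\bar y_{j+1}\quad(j\ge1),\qquad \bar\ell'=0\quad(j=0). \tag{B.1}$$

Taking the lowest such $j$ gives $\bar\ell'\le0$. We prove that

$$\bar u_i\le-T_{i+2}\bar\ell'\quad\text{a.e. on }[0,1]. \tag{B.2}$$

Integrating (B.2) contradicts the choice of the windows.

*Times with $d_n>0$.* Near such a time, $x_n/m\le e^{-c\lambda_0}$ and $U\le C\lambda x_n$. Hence $\bar y_n=\bar y_{n+1}=0$, and (B.2) holds.

*Times with $d_n=0$.* Choose $k$ with $d_k=\dots=d_n=0<d_{k-1}$. Then $i<k\le n$. Summing (B.1) over $j=k,k+2,\dots$ gives

$$\bar u_k=-T_k\bar\ell' . \tag{B.3}$$

If $k-i$ is even, then $\bar u_i=\bar u_k$ and $T_k\le T_{i+2}$, so (B.2) follows.

Let $k-i$ be odd. In a neighborhood of the time considered, eventually $\chi_j=1$ for $k\le j<n$. Also $\chi_i=0$ if $i\ge1$. By (11), $G$ is then a convex combination of $\gamma_{i+1},\dots,\gamma_k$.

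For $i<j\le k$ with $j<n$, the relation $U=\gamma_jx_n$ means

$$\frac{X_i}{X_k}=\frac{T_{j'}}{T_{j''}},\qquad\text{where }\{j',j''\}=\{j,j+1\},\quad j'\equiv i,\quad j''\equiv k\pmod 2 .$$

Since $j'\ge i+2$ and $j''\le k$, this ratio is at most $T_{i+2}/T_k$. The gain $\gamma_n$ occurs only if $k=n$, and it gives the ratio $1/\lambda\to0$. The ratio is monotone in the gain, so any convex combination gives a ratio of at most $T_{i+2}/T_k+o(1)$.

If $d_0>0$, then $x_n\to\infty$ uniformly near the time considered. By (13), $U=(1+o(1))Gx_n$ there. Thus

$$X_i\le\big(T_{i+2}/T_k+o(1)\big)X_k .$$

After division by $w$, this inequality passes to the weak-* limits. Together with (B.3), it gives (B.2).

If $d_0=0$, then $\bar\ell'=0$ by (B.1), and $\bar u_k=0$ by (B.3). Near the time considered, $X_i\le CX_k$. Indeed, if $X_k=U$, this follows from $U\ge\gamma_*\hat x$. If $X_k=x_n$, then $k<n$, so $G$ is bounded and $U\le Cx_n$. Hence $\bar u_i=0$, and (B.2) holds in this last case as well. □

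## References

[1] M. Bargo and Y. Simpore, "Stabilization by harvesting in age-structured trophic networks," arXiv:2509.02704.

[2] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, pp. 49–77, 1995.

[3] C. Dasgupta and S.-K. Ma, "Low-temperature properties of the random Heisenberg antiferromagnetic chain," *Phys. Rev. B*, vol. 22, pp. 1305–1319, 1980.

[4] R. Durrett and J. Mayberry, "Traveling waves of selective sweeps," *Ann. Appl. Probab.*, vol. 21, pp. 699–744, 2011.

[5] L. Faubourg and J.-B. Pomet, "Control Lyapunov functions for homogeneous 'Jurdjevic–Quinn' systems," *ESAIM Control Optim. Calc. Var.*, vol. 5, pp. 293–311, 2000.

[6] T. C. Gard and T. G. Hallam, "Persistence in food webs I: Lotka–Volterra food chains," *Bull. Math. Biol.*, vol. 41, pp. 877–891, 1979.

[7] R. Inoue, A. Kuniba, and T. Takagi, "Integrable structure of box-ball systems: crystal, Bethe ansatz, ultradiscretization and tropical geometry," arXiv:1109.5349.

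[8] M. Krstic, "Asymmetry demystified: strict CLFs and feedbacks for predator–prey interconnections," arXiv:2602.21594.

[9] M. Krstic, "Contractor-expander and universal inverse optimal positive nonlinear control," arXiv:2603.02530.

[10] M. Krstic and L. Bhan, "Families of control-cost-parametrized inverse-optimal universal stabilizers," arXiv:2606.09047.

[11] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, pp. 381–389, 1978.

[12] F. Mazenc and M. Malisoff, "Further constructions of control-Lyapunov functions and stabilizing feedbacks for systems satisfying the Jurdjevic–Quinn conditions," *IEEE Trans. Automat. Control*, vol. 51, pp. 360–365, 2006.

[13] D. Mollison, "Dependence of epidemic and population velocities on basic parameters," *Math. Biosci.*, vol. 107, pp. 255–287, 1991.

[14] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 36, pp. 424–440, 1991.

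[15] S. Vafaie, D. Bal, M. A. S. Thorne, and E. Forgoston, "Persistence of Lotka–Volterra food chains," arXiv:2612.39939.
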